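\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eqtri}{\triangleq}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{On the Smooth R\'enyi Entropy and Random Number Generation from a Biased Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution $Q$ on a finite set $\cY$ is to be generated, exactly or within variational distance $\eps$, from a random number $T$ of independent tosses of a finite-sided coin $P$. We study the least possible value of the Campbell cost $\lambda^{-1}\log\Ex[e^{\lambda T}]$. For a known coin and $0<\lambda<\log(1/\min P)$, an optimal stopping problem gives this value within a constant independent of $Q$ and $\eps$, and a formula in smooth R\'enyi entropies gives it within $O(\sqrt{\log\abs{\cY}})$. For the exact generation of independent samples from $q$, the cost per sample tends to $\sup_\alpha H_{\beta(\alpha)}(q)/H_\alpha(P)$, where $\beta(\alpha)$ is explicit and $\alpha$ ranges from $-\infty$ to a value above one. For an unknown coin and $0<\lambda<\log(1/\max P)$, the least cost is a smooth R\'enyi entropy of $Q$ divided by the R\'enyi entropy of $P$ of the reciprocal order, within a term doubly logarithmic in $\abs{\cY}$ (negative values being replaced by zero).
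\end{abstract}

\section{Introduction}
Campbell \cite{Campbell65} showed that the R\'enyi entropy determines the least exponential moment of the length of a prefix code. Kuzuoka \cite{Kuzuoka15} proved that the smooth R\'enyi entropy of Renner and Wolf \cite{RennerWolf05} takes over this role when errors are permitted. Both theorems concern a tree whose branches are equally informative. Both involve a single order in $(0,1)$, and \cite{Kuzuoka15} ends by asking about orders above one.

A tree can also be used in the opposite direction, to turn coin tosses into a sample from a given distribution. For a fair coin, Knuth and Yao \cite{KnuthYao76} constructed a tree whose number of tosses is stochastically smallest, which settles every increasing cost at once. For a biased coin, the interval algorithm of Han and Hoshi \cite{HanHoshi97} has the least \emph{mean} number of tosses up to a constant. The mean does not control long waiting times, however, and the branches of a biased coin are not equally informative. This leads to the question studied here.

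\smallskip\noindent
\emph{How small can the exponential moment of the number of tosses of a biased coin be?}
\smallskip

We answer it for memoryless coins with finitely many faces, both when the bias is known and when it is not.

\subsection{Contributions}
Let $P$ be the coin, $Q$ a target distribution on a finite set $\cY$, $\eps\in[0,1)$ the permitted variational distance, and $T$ the number of tosses. The cost is $\lambda^{-1}\log\Ex[e^{\lambda T}]$.

For a known coin we assume $0<\lambda<\log(1/\min P)$. For larger $\lambda$, exact generation has infinite cost for all but countably many $Q$. Theorem~\ref{thm:oneshot} reduces the problem to the optimal stopping of a random walk, with a loss that depends on neither $Q$ nor $\eps$. Theorem~\ref{thm:gen} expresses the least cost through smooth R\'enyi entropies, within $O(\sqrt{\log\abs{\cY}})$, for every $Q$ and $\eps$. For the exact generation of $n$ independent samples from $q$, Theorem~\ref{thm:iid} shows that the least cost is
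\begin{align}
n\sup_{\alpha\le\alpha_\lambda}\frac{H_{\beta(\alpha)}(q)}{H_\alpha(P)}+O(\sqrt n),
\qquad
\frac1{\beta(\alpha)-1}=\frac1{\alpha-1}-\frac{H_\alpha(P)}{\lambda},
\label{eq:intro}
\end{align}
where $\alpha_\lambda>1$ solves $\sum_xP(x)^{\alpha_\lambda}=e^{-\lambda}$. The coin and the target thus enter at different orders, and both negative orders and orders above one occur. As $\lambda\downarrow0$, the coefficient of $n$ tends to the Han--Hoshi ratio $H(q)/H(P)$. For every non-uniform coin there are targets on which the interval algorithm exceeds the least cost by a constant factor (Remark~\ref{rem:interval}).

For an unknown coin, which is the setting of von Neumann \cite{vonNeumann51}, we assume $0<\lambda<\log(1/\max P)$. For larger $\lambda$ the cost is infinite whenever a toss is needed. Theorem~\ref{thm:univ} shows that the least cost is the positive part of $H_\gamma^\eps(Q)/H_{1/\gamma}(P)$, within a term doubly logarithmic in $\abs{\cY}$, where $\gamma$ solves $\|P\|_{1/\gamma}=e^{-\lambda}$. One generator attains this for all such $P$ and $\lambda$.

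\subsection{Related Work}
Generation from a known biased coin was studied by Abrahams \cite{Abrahams96} and by Han and Hoshi \cite{HanHoshi97}. Uyematsu and Kanaya \cite{UyematsuKanaya99} and Oohama \cite{Oohama11} refined the analysis of the interval algorithm, the former obtaining exponents for its overflow probability. The closest earlier work is that of Watanabe and Han \cite{WatanabeHan19}. They gave a converse for the overflow probability of arbitrary generators, and proved that the interval algorithm has the optimal rate for vanishing overflow when the coin or the target has a one-point spectrum. Recent work on online sampling \cite{DraperHarrisSaad26} and on the sequential simulation of experiments \cite{LiLiu26} bounds expected costs. Hill, Alajaji, and Linder \cite{Hill25} use the Campbell cost in exact sampling, but for the length of a message sent with unlimited common randomness. Asymptotic expansions of the smooth R\'enyi entropy are given in \cite{SakaiTan20}.

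When the number of tosses is fixed, conversion between distributions is governed by a comparison of information spectra \cite{AltugWagner12}. Its second-order and large-deviation behavior, and that of related conversions, is studied in \cite{KumagaiHayashi17,Korzekwa19,Lipka24}. Jensen \cite{Jensen19} showed that the rate of exact majorization is a ratio of R\'enyi entropies of the \emph{same} order, optimized over that order. To our knowledge, the optimal exponential moment for a general biased coin has not been determined before.

Two of our constructions use known ideas. Splitting atoms geometrically in order to pass from majorization to an exact assignment comes from Li's work on minimum entropy couplings \cite{Li21}. Dividing each type class among the outputs goes back to Elias \cite{Elias72}, with sequential forms in \cite{StoutWarren84,NacuPeres05,PaeLoui06}.

\subsection{Paper Organization}
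Section~\ref{sec:entropy} fixes the entropies and the map $\beta(\alpha)$. Section~\ref{sec:oneshot} contains the one-shot bounds, and Section~\ref{sec:gen} the general formula. Unknown coins are treated in Section~\ref{sec:univ}, and Section~\ref{sec:conclusion} describes what remains open. The proofs are in the appendices.

\section{Smooth R\'enyi Entropy}\label{sec:entropy}
Logarithms are natural, and $[z]^+\eqtri\max\{z,0\}$. For a distribution $Q$ on $\cY$ and $\eps\in[0,1)$, let $\cB^\eps(Q)$ consist of the functions $Q'$ with $0\le Q'\le Q$ and $\sum_yQ'(y)\ge1-\eps$. Following \cite{RennerWolf05,Kuzuoka15}, put
\begin{align}
H_\gamma^\eps(Q)&\eqtri\frac1{1-\gamma}\log\min_{Q'\in\cB^\eps(Q)}\sum_yQ'(y)^\gamma,\qquad 0<\gamma<1,\\
H_\infty^\eps(Q)&\eqtri-\log\min_{Q'\in\cB^\eps(Q)}\max_yQ'(y)
=\max\Bigl\{t:\sum_y[Q(y)-e^{-t}]^+\le\eps\Bigr\}.
\label{eq:hmin}
\end{align}

A \emph{coin} is a strictly positive distribution $P$ on a finite set $\cX$ with $\abs{\cX}\ge2$. We write
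\begin{align}
a\eqtri\log\frac1{\max_xP(x)},\qquad b\eqtri\log\frac1{\min_xP(x)}.
\end{align}
The R\'enyi entropy $H_\alpha(P)\eqtri(1-\alpha)^{-1}\log\sum_xP(x)^\alpha$ is used for every real $\alpha$, and is extended by continuity to $\alpha=1$ and $\alpha=\infty$. It is non-increasing in $\alpha$ and lies in $[a,b]$. We write $H(P)\eqtri H_1(P)$.

Fix $\lambda\in(0,b)$. Let $\alpha_\lambda>1$ be the solution of $\sum_xP(x)^{\alpha_\lambda}=e^{-\lambda}$, and define
\begin{align}
\beta(\alpha)\eqtri1+\frac{\lambda(\alpha-1)}{\lambda+\log\sum_xP(x)^\alpha}\quad(\alpha<\alpha_\lambda),
\qquad\beta(\alpha_\lambda)\eqtri\infty.
\label{eq:beta}
\end{align}
This is the map in \eqref{eq:intro}. By continuity it takes $(1,\alpha_\lambda)$ onto $(1,\infty)$. It takes $(-\infty,1)$ into $(0,1)$, because $\log\sum_xP(x)^\alpha>\max\{0,-\alpha\lambda\}$ for $\alpha<1$.

\section{One-Shot Theorems}\label{sec:oneshot}
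Let $X_1,X_2,\dots$ be independent with law $P$, and let
\begin{align}
S_m\eqtri\sum_{i=1}^m\log\frac1{P(X_i)}.
\end{align}
A \emph{generator} consists of an almost surely finite stopping time $T$ and an output $Y\in\cY$ that is a function of $X^T$. It uses no other randomness. The possible values of $X^T$ are its \emph{leaves}, and its \emph{error} is $\frac12\sum_y\abs{\Pr\{Y=y\}-Q(y)}$. Define
\begin{align}
L_\lambda^\eps(Q)\eqtri\inf\frac1\lambda\log\Ex[e^{\lambda T}],
\label{eq:L}
\end{align}
where the infimum is over generators with error at most $\eps$.

\begin{remark}
If $T$ is unbounded, then $\Pr\{T>m\}\ge e^{-bm}$ for every $m$, so $\Ex[e^{\lambda T}]=\infty$ for $\lambda\ge b$. Bounded generators produce only countably many distributions on $\cY$. This is the reason for assuming $\lambda<b$.
\end{remark}

A \emph{randomized stopping time} may also depend on an auxiliary random variable independent of the tosses. Put
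\begin{align}
g(t)\eqtri\sum_y\min\{Q(y),e^{-t}\}-\eps.
\end{align}
Let $\Lambda_\lambda^\eps(Q)$ be the infimum of $\lambda^{-1}\log\Ex[e^{\lambda T}]$ over randomized stopping times such that
\begin{align}
\Ex\bigl[\min\{1,e^{S_T-t}\}\bigr]\ge g(t)\quad\text{for all }t\ge0.
\label{eq:constraint}
\end{align}
This problem involves no assignment of leaves to outputs. Its constraints and the moment are linear in the probabilities of continuing.

\begin{theorem}\label{thm:oneshot}
For every coin $P$, $\lambda\in(0,b)$, $Q$, and $\eps\in[0,1)$,
\begin{align}
0\le L_\lambda^\eps(Q)-\Lambda_\lambda^\eps(Q)\le\Bigl\lceil\frac ba\Bigr\rceil+2+\frac1\lambda\log\frac{e^b}{(1-e^{\lambda-b})^2}.
\end{align}
\end{theorem}

The next converse shows where the pair of orders comes from. It has no remainder term.

\begin{theorem}\label{thm:converse}
For every coin $P$, $\lambda\in(0,b)$, $Q$, and $\eps\in[0,1)$,
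\begin{align}
L_\lambda^\eps(Q)&\ge H^\eps_{\beta(\alpha)}(Q)/H_\alpha(P),&&\alpha<1,\label{eq:conv1}\\
L_\lambda^0(Q)&\ge H_{\beta(\alpha)}(Q)/H_\alpha(P),&&1<\alpha\le\alpha_\lambda.\label{eq:conv2}
\end{align}
\end{theorem}

When the coin or the target is uniform, a single entropy gives the cost up to a constant.

\begin{corollary}\label{cor:uniform}
Let $\lambda\in(0,b)$. The $O(1)$ terms below are bounded in terms of $P$ and $\lambda$ only.
\begin{enumerate}
\item[(a)] If $P$ is uniform, then $L_\lambda^\eps(Q)=[H^\eps_{1-\lambda/b}(Q)]^+/b+O(1)$.
\item[(b)] If $Q$ is uniform on $M$ points, then $L_\lambda^0(Q)=(\log M)/H_{\alpha_\lambda}(P)+O(1)$.
\end{enumerate}
\end{corollary}

Part (a) is the counterpart of Theorems 1 and 2 of \cite{Kuzuoka15}. For $\eps=0$ it can be read off from the Knuth--Yao tree. Theorem~\ref{thm:oneshot} is proved in Appendix~\ref{app:oneshot}, and the other two statements in Appendix~\ref{app:converse}.

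\section{General Formula}\label{sec:gen}
Define
\begin{align}
A&\eqtri\sup_{\alpha<1}\frac{H^\eps_{\beta(\alpha)}(Q)}{H_\alpha(P)},\\
B&\eqtri\sup_{0\le\delta\le\frac12-\eps}\ \inf_{1<\alpha\le\alpha_\lambda}
\frac1{H_\alpha(P)}\left[H_\infty^\delta(Q)+\frac1{\beta(\alpha)-1}\log\frac1{\delta+\eps}\right].
\label{eq:B}
\end{align}
At $\alpha=\alpha_\lambda$ the second term in the bracket is taken to be zero, even if $\delta+\eps=0$. We set $B\eqtri0$ if $\eps>1/2$, so that $B\ge0$ in all cases.

\begin{theorem}\label{thm:gen}
For every coin $P$ and $\lambda\in(0,b)$ there is a constant $C$ such that, for every finite $\cY$, every $Q$ on $\cY$, and every $\eps\in[0,1)$,
\begin{align}
\bigl\lvert L_\lambda^\eps(Q)-\max\{A,B\}\bigr\rvert\le C\sqrt{1+\log\abs{\cY}}.
\end{align}
Given $\lambda_1<b$, one generator satisfies the upper bound for all $\lambda\in(0,\lambda_1]$, with $C$ depending also on $\lambda_1$.
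\end{theorem}

In particular, take any sequence of targets on $\cY^n$, not necessarily stationary or consistent, and any sequence of error levels. The theorem then gives the least cost within $O(\sqrt n)$.

The two terms describe two causes of delay. The term $A$ comes from unlikely outputs, which need many tosses. A good generator assigns them to toss sequences that are unusually informative. The term $B$ comes from toss sequences that are unusually uninformative. A good generator assigns them to likely outputs, or spends its error allowance on them. For the exact generation of a memoryless target, the two terms merge.

\begin{theorem}\label{thm:iid}
Let $P$ be a coin, let $\lambda\in(0,b)$, and let $q$ be a strictly positive distribution on a finite set with at least two points. Put
\begin{align}
c_\lambda\eqtri\sup_{-\infty<\alpha\le\alpha_\lambda}\frac{H_{\beta(\alpha)}(q)}{H_\alpha(P)}.
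\label{eq:c}
\end{align}
Then $nc_\lambda\le L_\lambda^0(q^n)\le nc_\lambda+O(\sqrt n)$.
\end{theorem}

\begin{corollary}\label{cor:small}
Suppose also that $P$ and $q$ are non-uniform. Let $V_P$ be the variance of $\log P$ under $P$, define $V_q$ likewise, and let $c_0\eqtri H(q)/H(P)$. As $\lambda\downarrow0$,
\begin{align}
c_\lambda=c_0+\frac{\lambda}{2H(P)^2}\Bigl(\sqrt{V_q}-\sqrt{c_0V_P}\Bigr)^2+O(\lambda^2).
\end{align}
\end{corollary}

The fluctuations of the coin therefore offset those of the target. The linear term vanishes when $V_P/H(P)=V_q/H(q)$, which is the resonance condition of fixed-length conversion \cite{KumagaiHayashi17,Korzekwa19}. Theorem~\ref{thm:gen} is proved in Appendix~\ref{app:gen}, and the last two statements in Appendix~\ref{app:iid}.

\begin{remark}\label{rem:interval}
Let $P$ be non-uniform and $\eps=0$. Let $Q$ have one atom of mass $1/2$ and $M$ atoms of mass $1/(2M)$, with $M$ large. Then $A\le\log(M+1)/H(P)$. In \eqref{eq:B}, take $\alpha=\alpha_\lambda$ if $\delta\le1/4$, and $\alpha=1+(\log M)^{-1/2}$ otherwise. Theorem~\ref{thm:gen} gives
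\begin{align}
L_\lambda^0(Q)\le(\log M)/H(P)+O(\sqrt{\log M}).
\end{align}
In the interval algorithm, the small atoms cover some interval of length at least $1/4$. This contains the interval of a toss sequence of bounded length. After that sequence, the algorithm cannot stop until $S_m\ge\log(2M)$. By \eqref{eq:martingale} below with $s=1-\alpha_\lambda$, its cost is at least $(\log M)/H_{\alpha_\lambda}(P)-O(1)$. This is larger by a constant factor, since $H_{\alpha_\lambda}(P)<H(P)$.
\end{remark}

\section{Unknown Coins}\label{sec:univ}
Call a generator \emph{universal} if, under every coin on $\cX$, it stops almost surely and has error at most $\eps$. Let $\tilde L_\lambda^\eps(Q)$ be the infimum \eqref{eq:L} over universal generators, with the expectation taken under the true coin $P$.

\begin{theorem}\label{thm:univ}
Let $P$ be a coin and $\lambda\in(0,a)$. Let $\gamma\in(0,1)$ be the solution of $\bigl(\sum_xP(x)^{1/\gamma}\bigr)^\gamma=e^{-\lambda}$. There is a constant $C$, depending only on $P$ and $\lambda$, such that for every $Q$ on a finite set $\cY$ and every $\eps\in[0,1)$,
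\begin{align}
0\le\tilde L_\lambda^\eps(Q)-\frac{[H_\gamma^\eps(Q)]^+}{H_{1/\gamma}(P)}\le\frac{\abs{\cX}+1}{\lambda}\log(1+\log\abs{\cY})+C.
\end{align}
The upper bound is attained by a generator that depends only on $\cX$, $Q$, and $\eps$. If instead $\lambda\ge a$ and $\max_yQ(y)<1-\eps$, then $\tilde L_\lambda^\eps(Q)=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:univ}. As $\lambda$ runs through $(0,a)$, the order $1/\gamma$ runs through all of $(1,\infty)$.

\begin{remark}
For the mean number of tosses, not knowing the coin costs nothing to first order \cite{Elias72,PaeLoui06}. The exponential moment behaves differently. Fix $\eps\in(0,1)$. Since $H_\gamma^\eps(q^n)/n\to H(q)$ \cite{Kuzuoka15,SakaiTan20}, the universal cost per sample tends to $H(q)/H_{1/\gamma}(P)$. For non-uniform $P$ this exceeds the rate $H(q)/H(P)$ of fixed-length conversion from a known coin.
\end{remark}

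\section{Concluding Remarks}\label{sec:conclusion}
In source coding, the exponential moment is governed by one R\'enyi entropy of order below one. In generation from a biased coin, it is governed by a comparison of the R\'enyi entropies of the coin and of the target at different orders. Orders above one measure the risk that the tosses carry little information.

The finite orders above one enter our formulas without smoothing, and the smoothed entropies have order in $(0,1)$ or order $\infty$. We therefore do not settle the question of \cite{Kuzuoka15} in its literal form. For a known coin we have not treated $\lambda\ge b$ with $\eps>0$. Coins with memory also remain open.

\appendices

\section{Proof of Theorem~\ref{thm:oneshot}}\label{app:oneshot}
In all appendices, $P(w)$ denotes the product probability of a word $w$, and $x_*$ is a fixed symbol with $P(x_*)=e^{-b}$. We put $\rho\eqtri e^{\lambda-b}$ and use the identity
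\begin{align}
\Ex[e^{\lambda T}]=1+(e^\lambda-1)\sum_{m\ge0}e^{\lambda m}\Pr\{T>m\}.
\label{eq:tailsum}
\end{align}

\subsection{Lemmas}
\begin{lemma}\label{lem:pack}
Let $T$ be an almost surely finite, non-randomized stopping time with $\Pr\{S_T>t\}\ge g(t)$ for all $t\ge0$. Then its leaves can be labeled so that the error is at most $\eps$.
\end{lemma}

\begin{IEEEproof}
Regard $y$ as a bin of capacity $Q(y)$. Take the leaves in order of non-increasing probability. Put each leaf in a bin that still has room for it, and discard it if there is no such bin.

Suppose that a leaf of probability $e^{-t}$ has just been discarded. Every bin has free space below $e^{-t}$, so the total free space is at most $g(t)+\eps$. The total free space also equals the mass discarded so far plus the mass not yet examined. The latter is at least $\Pr\{S_T>t\}\ge g(t)$. Hence the discarded mass never exceeds $\eps$.

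The final contents of the bins thus form an element of $\cB^\eps(Q)$. Label each placed leaf by its bin and each discarded leaf arbitrarily. The error is then at most $\eps$.
\end{IEEEproof}

Auxiliary randomness cannot simply be produced by extra tosses, because these would add to the cost. The next lemma avoids them by moving thinly occupied parts of the tree onto the least likely branch.

\begin{lemma}\label{lem:derand}
Let $T'$ be a randomized stopping time with $\Ex[e^{\lambda T'}]<\infty$. There is a non-randomized stopping time $T$, whose construction does not involve $\lambda$, such that
\begin{align}
\Pr\{S_T>t\}\ge\Pr\{S_{T'}>t\}\quad(t\ge0),\qquad
\Ex[e^{\lambda T}]\le\frac{e^{\lambda+b}}{1-\rho}\,\Ex[e^{\lambda T'}].
\end{align}
\end{lemma}

\begin{IEEEproof}
We define symbols $W_1,W_2,\dots$ recursively, with $W^m$ a function of $X^m$. For $w\in\cX^m$ let
\begin{align}
\mu(w)\eqtri\Pr\{T'>m,\,W^m=w\},\qquad\nu(w)\eqtri\Pr\{T'\ge m,\,W^m=w\}.
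\end{align}
Call $w$ \emph{heavy} if $\mu(w)>e^{-b}P(w)$, and \emph{light} otherwise. Set $W_{m+1}\eqtri X_{m+1}$ if $W^m$ is heavy, and $W_{m+1}\eqtri x_*$ if it is light.

We claim that $\mu(w)\le\nu(w)\le P(w)$ for all $w$. This is clear for the empty word. If $w$ is heavy, then $\nu(wx)=\mu(w)P(x)\le P(wx)$, since $X_{m+1}$ is independent of the event defining $\mu(w)$. If $w$ is light, then $\nu(wx_*)=\mu(w)\le P(wx_*)$, and $\nu(wx)=0$ for $x\ne x_*$. The claim follows by induction.

The set $\{w:\mu(w)>0\}$ is closed under taking prefixes. Let $T$ be the first $m$ with $\mu(X^m)=0$.

We first bound the moment. Let $\mu(w)>0$. In $w$, every light proper prefix is followed by $x_*$. Considering the longest heavy proper prefix, we see that either $w=x_*^j$, or $w=vxx_*^j$ with $v$ heavy, $x\in\cX$, and $j\ge0$. Hence
\begin{align}
\sum_me^{\lambda m}\Pr\{T>m\}=\sum_{w:\mu(w)>0}e^{\lambda\abs{w}}P(w)
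&\le\frac1{1-\rho}\Bigl(1+e^\lambda\sum_{v\text{ heavy}}e^{\lambda\abs{v}}P(v)\Bigr)\\
&\le\frac1{1-\rho}\Bigl(1+e^{\lambda+b}\sum_me^{\lambda m}\Pr\{T'>m\}\Bigr).
\end{align}
With \eqref{eq:tailsum}, this gives the moment bound. In particular, $T$ is almost surely finite.

Now fix $t\ge0$. Let $\mathcal F$ be the prefix-free set of words $w$ such that $P(w)<e^{-t}$ and no proper prefix of $w$ has this property. We always have $P(W^m)\le P(X^m)$. So if $S_{T'}>t$, some prefix of $W^{T'}$ lies in $\mathcal F$. Therefore
\begin{align}
\Pr\{S_{T'}>t\}\le\sum_{w\in\mathcal F}\nu(w)\le\sum_{w\in\mathcal F:\,\nu(w)>0}P(w)\le\Pr\{S_T>t\}.
\end{align}
For the last step, note that $\nu(w)>0$ implies $\mu>0$ on all proper prefixes of $w$. Thus $T\ge\abs{w}$ whenever the tosses begin with $w$.
\end{IEEEproof}

\subsection{Proof of the Theorem}
\begin{IEEEproof}[Converse Part]
Consider a generator with error at most $\eps$ and output law $\tilde Q$. The function $z\mapsto\min\{z,e^{-t}\}$ is subadditive, and $\sum_y[Q(y)-\tilde Q(y)]^+\le\eps$. Summing over the leaves $w$ gives
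\begin{align}
\Ex\bigl[\min\{1,e^{S_T-t}\}\bigr]=\sum_w\min\{P(w),e^{-t}\}\ge\sum_y\min\{\tilde Q(y),e^{-t}\}\ge g(t).
\end{align}
So every such generator satisfies \eqref{eq:constraint}.
\end{IEEEproof}

\begin{IEEEproof}[Direct Part]
Let $T_0$ satisfy \eqref{eq:constraint} and have a finite moment. After time $T_0$, toss until a symbol other than $x_*$ appears, and let $G$ be the number of these tosses. Then toss $\lceil b/a\rceil$ more times, and call the total $T'$.

The variable $G$ is independent of $(T_0,S_{T_0})$. It has the law of $\lfloor Z/b\rfloor+1$, where $Z$ is exponential with mean one. Also $S_{T'}-S_{T_0}\ge(G-1)b+b=Gb$. Taking $Z$ independent of $S_{T_0}$, we obtain
\begin{align}
\Pr\{S_{T'}>t\}\ge\Pr\{S_{T_0}+Z>t\}=\Ex\bigl[\min\{1,e^{S_{T_0}-t}\}\bigr]\ge g(t).
\end{align}
Moreover $\Ex[e^{\lambda G}]\le e^\lambda/(1-\rho)$. Apply Lemma~\ref{lem:derand} and then Lemma~\ref{lem:pack}. The resulting generator has error at most $\eps$ and satisfies
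\begin{align}
\Ex[e^{\lambda T}]\le\frac{e^{b+\lambda(\lceil b/a\rceil+2)}}{(1-\rho)^2}\,\Ex[e^{\lambda T_0}].
\end{align}
The passage from $T_0$ to this generator does not involve $\lambda$.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:uniform}}\label{app:converse}
From now on we write
\begin{align}
s\eqtri1-\alpha,\qquad s_\lambda\eqtri1-\alpha_\lambda,\qquad
\psi(s)\eqtri\log\sum_xP(x)^{1-s}=sH_\alpha(P),\qquad
u\eqtri1-\beta(\alpha)=\frac{\lambda s}{\lambda+\psi(s)}.
\end{align}
The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(s_\lambda)=-\lambda$.

Let $U_s(x)\eqtri P(x)^{1-s}e^{-\psi(s)}$. For a non-randomized stopping time $T$ with $\Ex[e^{\lambda T}]<\infty$,
\begin{align}
\Ex\bigl[e^{sS_T-T\psi(s)}\bigr]\le1,\quad\text{with equality if }s_\lambda\le s<0.
\label{eq:martingale}
\end{align}
Indeed, the left side is the probability that $T<\infty$ under the coin $U_s$. If $s_\lambda\le s<0$, the probability that $T>m$ under $U_s$ is $\Ex[e^{sS_m-m\psi(s)};T>m]\le e^{\lambda m}\Pr\{T>m\}$, which tends to zero.

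Next, suppose that under some coin $U$ a generator has output law $\tilde Q$ and error at most $\eps$. Then $\min\{Q,\tilde Q\}\in\cB^\eps(Q)$. For $0<\gamma<1$, subadditivity of $z^\gamma$ gives
\begin{align}
\sum_{\text{leaves }w}U(w)^\gamma\ge\sum_y\tilde Q(y)^\gamma\ge\exp\{(1-\gamma)H_\gamma^\eps(Q)\}.
\label{eq:dp}
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Take a generator with error at most $\eps$ and finite cost $L=\lambda^{-1}\log\Ex[e^{\lambda T}]$.

Let $s>0$ and $\theta\eqtri\lambda/(\lambda+\psi(s))$. Then $u=\theta s\in(0,1)$ and $\theta\psi(s)=(1-\theta)\lambda$. By \eqref{eq:dp}, H\"older's inequality, and \eqref{eq:martingale},
\begin{align}
e^{uH^\eps_{\beta(\alpha)}(Q)}\le\Ex[e^{uS_T}]
=\Ex\Bigl[\bigl(e^{sS_T-T\psi(s)}\bigr)^\theta\bigl(e^{\lambda T}\bigr)^{1-\theta}\Bigr]
\le e^{(1-\theta)\lambda L}=e^{uH_\alpha(P)L}.
\end{align}
This proves \eqref{eq:conv1}.

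Now let $\eps=0$ and $s_\lambda\le s<0$. Put $\theta\eqtri-\psi(s)/\lambda\in(0,1]$, so that $\beta(\alpha)-1=(\alpha-1)/(1-\theta)$. Exact generation implies $e^{-S_T}\le Q(Y)$. By \eqref{eq:martingale} and H\"older's inequality,
\begin{align}
1\le\Ex\bigl[Q(Y)^{\alpha-1}e^{\theta\lambda T}\bigr]
\le\bigl\|Q(Y)^{\alpha-1}\bigr\|_{1/(1-\theta)}\,e^{\theta\lambda L}
=e^{(\alpha-1)(H_\alpha(P)L-H_{\beta(\alpha)}(Q))}.
\end{align}
This proves \eqref{eq:conv2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:uniform}]
(a) Let $\gamma\eqtri1-\lambda/b$. Here $S_m=mb$ and $\Ex[e^{\lambda T}]=\sum_wP(w)^\gamma$, so \eqref{eq:dp} gives the lower bound. For the upper bound, choose $T$ independently of the tosses with $\Pr\{T>m\}=[g(mb)]^+$. It satisfies \eqref{eq:constraint}. For every $Q'\in\cB^\eps(Q)$,
\begin{align}
g(t)\le\sum_y\min\{Q'(y),e^{-t}\}.
\label{eq:gQ}
\end{align}
Summing two geometric series gives $\sum_{m\ge0}e^{\lambda m}\min\{z,e^{-mb}\}=O(z^\gamma)$ for $0\le z\le1$. Now use \eqref{eq:tailsum} and Theorem~\ref{thm:oneshot}.

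(b) The lower bound is \eqref{eq:conv2} at $\alpha_\lambda$. The first time $T$ at which $S_T\ge\log M$ is bounded and satisfies \eqref{eq:constraint}. Since $S_T\le\log M+b$, \eqref{eq:martingale} at $s_\lambda$ gives $\Ex[e^{\lambda T}]\le e^{(\alpha_\lambda-1)(\log M+b)}$. As $\lambda=(\alpha_\lambda-1)H_{\alpha_\lambda}(P)$, Theorem~\ref{thm:oneshot} completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
Put $N\eqtri1+\log\abs{\cY}$. Constants in $O(\cdot)$ do not depend on $\cY$, $Q$, or $\eps$. For $s\ge s_\lambda$ with $s\ne0$, define
\begin{align}
f_s(t,r)\eqtri\frac{st-r}{\psi(s)}-\frac r\lambda=\frac1{H_\alpha(P)}\Bigl(t+\frac r{\beta(\alpha)-1}\Bigr).
\label{eq:f}
\end{align}
As in \eqref{eq:B}, we take $f_{s_\lambda}(t,\infty)=-s_\lambda t/\lambda$, and $f_s(t,\infty)=\infty$ for $s_\lambda<s<0$.

\subsection{Lemmas}
For a distribution $U$ on $\cX$, let $J(U)\eqtri\sum_xU(x)\log(1/P(x))$.

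\begin{lemma}\label{lem:dual}
For $d>0$,
\begin{align}
\max_{U:D(U\|P)\le d}J(U)=\inf_{s>0}\frac{\psi(s)+d}s,\qquad
\min_{U:D(U\|P)\le d}J(U)=\sup_{s<0}\frac{\psi(s)+d}s.
\end{align}
\end{lemma}

\begin{IEEEproof}
Both programs are convex, and $U=P$ is strictly feasible. Apply Lagrange duality with multiplier $1/\abs{s}$, together with the Gibbs formula $\psi(s)=\max_U\{sJ(U)-D(U\|P)\}$.
\end{IEEEproof}

\begin{lemma}\label{lem:tilt}
There is a constant $K$, depending only on $P$, with the following property. For every integer $n\ge0$, every $U$, and every finite $r\ge\max\{\log2,nD(U\|P)\}$, there is a randomized stopping time $\sigma\le n$ such that
\begin{align}
\Pr\bigl\{\sigma=n,\ \abs{S_n-nJ(U)}\le K\sqrt n\bigr\}&\ge\tfrac32e^{-r},\label{eq:tilt1}\\
\Pr\{\sigma>j\}&\le\exp\{-jr/n+K\sqrt r\},\qquad0\le j<n.\label{eq:tilt2}
\end{align}
\end{lemma}

\begin{IEEEproof}
The case $n=0$ is trivial, so let $n\ge1$. Put
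\begin{align}
K_0\eqtri\sqrt{32e^b},\quad\theta\eqtri\min\Bigl\{1,\frac{K_0+1}{\sqrt r}\Bigr\},\quad
U'\eqtri(1-\theta)U+\theta P,\quad d\eqtri D(U'\|P).
\end{align}
Convexity gives $nd\le(1-\theta)r$. Pinsker's inequality gives
\begin{align}
n\abs{J(U')-J(U)}\le n\theta b\sqrt{2r/n}\le(K_0+1)b\sqrt{2n}.
\label{eq:shift}
\end{align}

Let $\ell_j\eqtri\sum_{i\le j}\log(U'(X_i)/P(X_i))$. For $0<z\le e^b$ we have $z\log^2z\le4e^b(\sqrt z-1)^2$. Also $\sum_x(\sqrt{U'(x)}-\sqrt{P(x)})^2\le d$. Under the coin $U'$, each increment of $\ell_j$ therefore has mean $d$ and variance at most $4e^bd$. By the inequalities of Kolmogorov and Chebyshev, the event
\begin{align}
\mathcal E\eqtri\Bigl\{\max_{j\le n}\abs{\ell_j-jd}\le K_0\sqrt r,\ \ \abs{S_n-nJ(U')}\le3b\sqrt n\Bigr\}
\end{align}
has probability at least $3/4$ under $U'$.

Let $\kappa\eqtri e^{nd-(1-\theta)r}\le1$. With probability $1-\kappa$, set $\sigma=0$. Otherwise let $\sigma$ be the first $j$ with $\ell_j<jd-K_0\sqrt r$, or $n$ if there is no such $j\le n$. By \eqref{eq:shift}, for $K$ large the left side of \eqref{eq:tilt1} is at least $\kappa\Pr\{\mathcal E\}$. If $\theta=1$, then $U'=P$ and $\kappa=1$, so this is at least $3/4\ge\frac32e^{-r}$. If $\theta<1$, then $r>1$, and a change of measure gives
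\begin{align}
\kappa\Pr\{\mathcal E\}\ge\tfrac34\kappa e^{-nd-K_0\sqrt r}=\tfrac34e^{-r+\sqrt r}\ge\tfrac32e^{-r}.
\end{align}

Finally, $\Ex[e^{\ell_j}]=1$, so Markov's inequality gives
\begin{align}
\Pr\{\sigma>j\}\le\kappa e^{-jd+K_0\sqrt r}\le\exp\{-(j/n)(1-\theta)r+K_0\sqrt r\}.
\end{align}
Since $\theta r\le(K_0+1)\sqrt r$, this proves \eqref{eq:tilt2}.
\end{IEEEproof}

\subsection{Proof of the Theorem}
\begin{IEEEproof}[Converse Part]
Theorem~\ref{thm:converse} gives $L_\lambda^\eps(Q)\ge A$, so it remains to treat $B$. Fix $\delta\in[0,\frac12-\eps]$, and put
\begin{align}
t\eqtri H_\infty^\delta(Q)\in[0,N],\qquad r\eqtri\log\frac1{\delta+\eps}\in[\log2,\infty].
\end{align}
It suffices to find $s\in[s_\lambda,0)$ with $L_\lambda^\eps(Q)\ge f_s(t,r)-O(\sqrt N)$.

Every generator with error at most $\eps$ satisfies \eqref{eq:constraint}. With \eqref{eq:hmin}, this gives $\Ex\bigl[[1-e^{S_T-t}]^+\bigr]\le1-g(t)\le e^{-r}$. Hence
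\begin{align}
\Pr\{S_T<t-2\}\le\frac{e^{-r}}{1-e^{-2}}\le\tfrac54e^{-r}.
\label{eq:lowtail}
\end{align}

Let $m(s)\eqtri t/J(U_s)$ and $r(s)\eqtri m(s)D(U_s\|P)=st-m(s)\psi(s)$. The function $r(\cdot)$ is continuous, and $r(0)=0$. If $r(s_\lambda)\le r$, choose $s=s_\lambda$. Otherwise choose $s\in(s_\lambda,0)$ with $r(s)=r$. In both cases $r(s)\le r$, and substitution in \eqref{eq:f} gives
\begin{align}
f_s(t,r)=m(s)-r(s)/\lambda.
\end{align}

Put $n\eqtri\lfloor m(s)\rfloor\le N/a$ and $r'\eqtri\max\{r(s),\log2\}\le r$. Let $k\eqtri\lceil(K\sqrt n+3)/a\rceil=O(\sqrt N)$. If $n<k$, then $f_s(t,r)\le k$ and there is nothing to prove. Otherwise, \eqref{eq:tilt1} for $(n,U_s,r')$ gives $\Pr\{S_n\le t+K\sqrt n\}\ge\frac32e^{-r'}$. Each toss adds at least $a$ to $S$, so $\Pr\{S_{n-k}<t-2\}\ge\frac32e^{-r'}$. By \eqref{eq:lowtail},
\begin{align}
\Pr\{T>n-k\}\ge\Pr\{S_{n-k}<t-2\}-\Pr\{S_T<t-2\}\ge\tfrac14e^{-r'}.
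\end{align}
The cost is therefore at least $n-k-(r'+\log4)/\lambda\ge f_s(t,r)-O(\sqrt N)$.
\end{IEEEproof}

\begin{IEEEproof}[Direct Part]
Let $\lambda\le\lambda_1<b$ and $F\eqtri\max\{A,B\}\ge0$. Since $S_m$ increases with $m$, we may meet the constraints at different levels $t$ by different stopping times on the same tosses, and then take their maximum.

\emph{High levels.} Let $G$ be the first time a symbol other than $x_*$ appears. Put
\begin{align}
k_1\eqtri\Bigl\lceil\frac{N+b}a\Bigr\rceil,\qquad
k_2\eqtri\Bigl\lceil\frac{\lambda_1k_1}{b-\lambda_1}\Bigr\rceil,\qquad
N_1\eqtri\lceil N+k_2b\rceil=O(N).
\end{align}
Let $T_\infty\eqtri G+k_1\mathbf 1\{G>k_2\}$. Then $\Ex[e^{\lambda T_\infty}]\le(1+e^{\lambda k_1}\rho^{k_2})\Ex[e^{\lambda G}]=O(1)$. For real $t\ge N_1$, let $k\eqtri\lfloor(t-N)/b\rfloor\ge k_2$. If $G>k$, then $S_{T_\infty}\ge kb+N+b\ge t$. Hence
\begin{align}
\Pr\{S_{T_\infty}\ge t\}\ge e^{-kb}\ge e^{N-t}\ge g(t).
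\end{align}

For each integer $t\in[1,N_1]$ we now construct $T_t$ such that
\begin{align}
\Pr\{S_{T_t}\ge t\}\ge g(t),\qquad\Ex[e^{\lambda T_t}]\le\exp\{\lambda F+O(\sqrt N)\}.
\label{eq:level}
\end{align}
If $g(t)\le0$, take $T_t=0$.

\emph{Levels with $g(t)\ge1/2$.} Let $\delta\eqtri\sum_y[Q(y)-e^{-t}]^+$, and define $r$ by $e^{-r}=1-g(t)=\delta+\eps$. Then $\delta\le\frac12-\eps$ and $t\le H_\infty^\delta(Q)$, so
\begin{align}
\inf_{s_\lambda\le s<0}f_s(t,r)\le B.
\end{align}
Let $n\le\lceil t/a\rceil$ be the least integer with $\Pr\{S_n<t\}\le e^{-r}$. Let $T_t$ be the smaller of $n$ and the first time that $S$ reaches $t$. The first part of \eqref{eq:level} holds.

For $j<n$ and $s\in[s_\lambda,0)$, the Chernoff bound gives
\begin{align}
e^{-r}<\Pr\{S_j<t\}=\Pr\{T_t>j\}\le e^{j\psi(s)-st}.
\end{align}
We deduce that $e^{\lambda j}\Pr\{T_t>j\}\le e^{\lambda f_s(t,r)}$. This is immediate if $s=s_\lambda$ or $r=\infty$. Otherwise the last display gives $j<(st-r)/\psi(s)$, and since $\lambda+\psi(s)>0$,
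\begin{align}
(\lambda+\psi(s))j-st\le(\lambda+\psi(s))\frac{st-r}{\psi(s)}-st=\lambda f_s(t,r).
\end{align}
By \eqref{eq:tailsum}, $\Ex[e^{\lambda T_t}]\le1+(e^\lambda-1)ne^{\lambda B}$, as required.

\emph{Levels with $0<g(t)<1/2$.} Put
\begin{align}
r\eqtri\min\Bigl\{\log\frac1{g(t)},\frac{bt}{H(P)}\Bigr\},\qquad
m\eqtri\sup_{s>0}\frac{st-r}{\psi(s)}.
\end{align}
Then $\log2\le r=O(N)$ and $t/b\le m\le t/H(P)$. We claim that
\begin{align}
m-r/\lambda\le F.
\label{eq:mF}
\end{align}
If $r=bt/H(P)$, the left side is negative because $\lambda<b$. Otherwise $e^{-r}=g(t)$. For $s>0$ we have $0<u<1$, and \eqref{eq:gQ} with $\min\{z,e^{-t}\}\le z^{1-u}e^{-ut}$ gives
\begin{align}
e^{-r}\le\exp\bigl\{u\bigl(H^\eps_{\beta(\alpha)}(Q)-t\bigr)\bigr\}.
\end{align}
Thus $f_s(t,r)=(t-r/u)/H_\alpha(P)\le A$ for all $s>0$, which proves \eqref{eq:mF}.

By the definition of $m$, we have $(\psi(s)+r/m)/s\ge t/m$ for all $s>0$. Lemma~\ref{lem:dual} yields $U$ with $mD(U\|P)\le r$ and $mJ(U)\ge t$. Apply Lemma~\ref{lem:tilt} with $n\eqtri\lfloor m\rfloor$, and let
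\begin{align}
T_t\eqtri\sigma+\lceil(K\sqrt n+b)/a\rceil.
\end{align}
On the event in \eqref{eq:tilt1}, we have $S_\sigma\ge t-b-K\sqrt n$ and hence $S_{T_t}\ge t$. That event has probability at least $e^{-r}\ge g(t)$. By \eqref{eq:tailsum} and \eqref{eq:tilt2},
\begin{align}
\Ex[e^{\lambda\sigma}]\le1+(e^\lambda-1)\,n\exp\{[\lambda n-r]^++K\sqrt r\}.
\end{align}
Together with \eqref{eq:mF}, this proves \eqref{eq:level}.

\emph{Combination.} Let $T\eqtri\max\{T_1,\dots,T_{N_1},T_\infty\}+\lceil1/a\rceil$. The added tosses raise $S$ by at least one, and $g$ is non-increasing. So $\Pr\{S_T\ge t\}\ge g(t)$ for all real $t\ge0$, which implies \eqref{eq:constraint}. Bounding the maximum of the exponentials by their sum gives
\begin{align}
\Ex[e^{\lambda T}]\le\exp\{\lambda F+O(\sqrt N)\}.
\end{align}
The direct part of Theorem~\ref{thm:oneshot} turns $T$ into a generator. The construction involves $\lambda_1$ but not $\lambda$.
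\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:iid} and Corollary~\ref{cor:small}}\label{app:iid}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:iid}]
The R\'enyi entropy is additive, and the ratio in \eqref{eq:c} is continuous at $\alpha=1$. So Theorem~\ref{thm:converse} gives the lower bound. Additivity also gives $A\le nc_\lambda$ for $Q=q^n$ and $\eps=0$. By Theorem~\ref{thm:gen}, it remains to show that $B\le nc_\lambda+O(\sqrt n)$.

For $\delta=0$, the choice $\alpha=\alpha_\lambda$ in \eqref{eq:B} gives at most $nc_\lambda$. Let $0<\delta\le1/2$, $t\eqtri H_\infty^\delta(q^n)$, and $r\eqtri\log(1/\delta)$. Let $Y^n$ have law $q^n$. As in \eqref{eq:lowtail}, formula \eqref{eq:hmin} implies
\begin{align}
\Pr\{-\log q^n(Y^n)<t-2\}\le\tfrac54e^{-r}.
\end{align}
Compare this with \eqref{eq:tilt1} for the coin $q$, whose constant we denote by $K_q$. For every $U$ with $nD(U\|q)\le r$, we obtain
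\begin{align}
t-2\le n\sum_yU(y)\log\frac1{q(y)}+K_q\sqrt n.
\end{align}
Minimize over $U$ by Lemma~\ref{lem:dual}, applied to $q$. It follows that there is $\beta\in(1,\infty)$ with
\begin{align}
t\le nH_\beta(q)-\frac r{\beta-1}+K_q\sqrt n+3.
\end{align}
Choose $\alpha\in(1,\alpha_\lambda)$ with $\beta(\alpha)=\beta$. The corresponding term of \eqref{eq:B} is at most $nc_\lambda+(K_q\sqrt n+3)/a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:small}]
Write $H=H(P)$, and parametrize the orders by $z\eqtri\psi(s)/\lambda\in[-1,\infty)$. Then $s=\lambda z/H_\alpha(P)$ and $u=s/(1+z)$. We have $H_{1-s}(P)=H+sV_P/2+O(s^2)$, and similarly for $q$. Fix a large $M$. Uniformly for $-1+1/M\le z\le M$, the ratio in \eqref{eq:c} equals
\begin{align}
c_0+\frac\lambda{2H^2}\Bigl(\frac{z}{1+z}V_q-zc_0V_P\Bigr)+O(\lambda^2).
\label{eq:taylor}
\end{align}
The bracket has maximum $(\sqrt{V_q}-\sqrt{c_0V_P})^2$, attained at $1+z=\sqrt{V_q/(c_0V_P)}$.

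It remains to exclude the other values of $z$. If $z>M$, then $u\le\lambda/H$ and $s\ge\psi^{-1}(\lambda M)$. If $z<-1+1/M$, then $u\le-\lambda(M-1)/H$ and $s\ge s_\lambda$. By monotonicity in the order, the ratio in these two ranges is at most \eqref{eq:taylor} with the bracket replaced by $V_q-Mc_0V_P$ and by $c_0V_P-(M-1)V_q$, respectively. Both are negative for large $M$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}
The norm $\|P\|_{1/\gamma}$ decreases continuously and strictly from $1$ to $e^{-a}$ as $1/\gamma$ increases from $1$ to $\infty$. So $\gamma$ is well defined. Its defining equation says that $H_{1/\gamma}(P)=\lambda/(1-\gamma)$, and that $U(x)\eqtri(e^\lambda P(x))^{1/\gamma}$ is a coin. For every word $w$,
\begin{align}
e^{\lambda\abs{w}}P(w)=U(w)^\gamma.
\label{eq:escort}
\end{align}

\begin{IEEEproof}[Converse Part]
A universal generator has error at most $\eps$ under $U$. By \eqref{eq:escort} and \eqref{eq:dp},
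\begin{align}
\Ex[e^{\lambda T}]=\sum_{\text{leaves }w}U(w)^\gamma\ge\exp\{(1-\gamma)H_\gamma^\eps(Q)\}.
\end{align}
Since the cost is also non-negative, the lower bound follows.

Now suppose $\max_yQ(y)<1-\eps$. No constant word can be a leaf of a universal generator. Otherwise, coins close to a point mass would produce one output with probability close to one, and the error would exceed $\eps$. Hence $\Pr\{T>m\}\ge e^{-am}$ for all $m$, and the moment is infinite for $\lambda\ge a$.
\end{IEEEproof}

\begin{IEEEproof}[Direct Part]
Obtain $Q^*$ from $Q$ by removing mass $\eps$, beginning with the least likely outcomes. By \cite[Theorem 1(A)]{Koga13}, $Q^*$ minimizes $\sum_yQ'(y)^\gamma$ over $\cB^\eps(Q)$ for every $\gamma\in(0,1)$. Let $R$ be $Q^*$ together with an extra symbol of mass $\eps$. It suffices to generate $R$ exactly and to replace the extra symbol by any element of $\cY$. Note that
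\begin{align}
\Sigma\eqtri\sum_yR(y)^\gamma\le2\exp\{(1-\gamma)[H_\gamma^\eps(Q)]^+\}.
\end{align}

For a vector $\tau$ of symbol counts, let $M_\tau$ be the number of words with these counts. By induction on the length, we choose leaves so that, for every $y$, exactly $\lfloor M_\tau R(y)\rfloor$ of these words begin with a leaf labeled $y$. The empty word is a leaf labeled $y$ exactly when $R(y)=1$.

For the inductive step, let $\tau-x$ denote $\tau$ with one occurrence of $x$ removed, so that $M_\tau=\sum_xM_{\tau-x}$. The number of words that inherit the label $y$ from a proper prefix is
\begin{align}
\sum_x\lfloor M_{\tau-x}R(y)\rfloor\le\lfloor M_\tau R(y)\rfloor.
\end{align}
Since $\sum_y\lfloor M_\tau R(y)\rfloor\le M_\tau$, enough unlabeled words remain to make up all the differences. We turn the required number of them into leaves.

Words with the same counts are equally likely under every coin. So the output $y$ always has probability at most $R(y)$. The number of unlabeled words with counts $\tau$ is the sum over $y$ of the fractional parts of $M_\tau R(y)$. With $N=1+\log\abs{\cY}$, this number is at most $\abs{\cY}+1\le e^N$. It is also at most $M_\tau^\gamma\Sigma$, because $\min\{1,z\}\le z^\gamma$.

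There are at most $(m+1)^{\abs{\cX}}$ count vectors for words of length $m$. Using \eqref{eq:escort} and $M_\tau U(w)\le1$ for words $w$ with counts $\tau$, we obtain
\begin{align}
\Pr\{T>m\}&\le(m+1)^{\abs{\cX}}e^{N-am},\label{eq:u1}\\
e^{\lambda m}\Pr\{T>m\}&\le(m+1)^{\abs{\cX}}\,\Sigma.\label{eq:u2}
\end{align}
The bound \eqref{eq:u1} holds for every coin, with its own value of $a>0$. So under every coin the generator stops almost surely, and its output law is exactly $R$.

In \eqref{eq:tailsum}, use \eqref{eq:u2} for $m\le2N/(a-\lambda)$ and \eqref{eq:u1} for larger $m$. The latter terms sum to $O(1)$. Hence $\Ex[e^{\lambda T}]=O(N^{\abs{\cX}+1}\Sigma)$, which gives the upper bound.
\end{IEEEproof}

\end{document}
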